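\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Universal Cascade Law for the Heterogeneous Multiplex Linear Threshold Model on Well-Connected Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine influence spread for the heterogeneous multiplex linear threshold model on large networks that need not be random, tree-like, dense or expanding. In the simplest case, the $m\ge2$ layers are $d$-regular graphs on $n$ agents with $d\gg\log n$, and every cut with at least $d/2$ agents on each side is crossed by at least $Cd\log n$ edges. Each agent independently uses Protocol OR with probability $p>1/m$ and Protocol AND otherwise. For large enough $C=C(m,p)$, any single seed starts a global cascade with probability $\zeta+o(1)$, where $\zeta>0$ solves $\zeta=1-e^{-mp\zeta}$. The cascade then reaches a fraction $x^*+o(1)$ of the agents, where $x^*$ is the least positive solution of $x=p(1-(1-x)^m)+(1-p)x^m$. The law extends to directed and moderately irregular networks and to prescribed, evenly mixed protocols, under a similar cut condition on the OR agents. For $d\le\sqrt n$ the cut condition is optimal up to the constant. Finally, we design networks with symmetric weights together with their protocols. The least fraction of OR agents that lets $o(n)$ seeds activate all but $o(n)$ agents lies between $m/(2m+1)$ and $(2m^2-1)/(4m^2-1)$.
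\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} one member of an animal group or a robot team reacts to something it has noticed, two numbers describe the collective outcome: the chance that the reaction takes off, and the share of the group that it then reaches. Both depend on how the members combine what they learn about one another through their different senses.

Zhong, Srivastava and Leonard~\cite{zsl} model this by extending the linear threshold model (LTM)~\cite{granovetter,kkt} to a network with one layer per sense. An agent with Protocol OR acts on sufficient activity in one layer, and an agent with Protocol AND waits for sufficient activity in all of them. They give an exponential-time algorithm for the expected cascade size, an approach through Bayesian networks for acyclic projections, and a proof that exact computation is \#P-hard. They also find, on networks of six and twenty agents, that the mixture of protocols controls the cascade, and they use it to balance sensitivity against false alarms. What the mixture does on a given large network with feedback, and how much the structure of that network matters, is left open.

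We answer both questions for networks of large degree without narrow bottlenecks. For regular layers and independently drawn protocols the answer is a formula, $\zeta x^*n+o(n)$, for the cascade centrality of every agent. It involves only the number $m$ of layers and the fraction $p$ of OR agents. Global cascades appear at $p=1/m$ and become nearly complete at $p=1-1/m$. Clustering, diameter and overlap between layers have no effect to leading order.

Formulas of this type are familiar for random networks. Following Watts~\cite{watts}, Brummitt et al.~\cite{blg} treated OR agents, and Lee et al.~\cite{lbg} treated mixtures of OR and AND agents, using recursions for locally tree-like layers; see also~\cite{kk}. Rigorous single-layer results are known for configuration models~\cite{lelarge,rcf} and for networks sampled from graphons~\cite{ept}. P\k{e}ski~\cite{peski} describes the range of equilibria on general single-layer networks of large degree. Our equations are the ones that a tree recursion would suggest. The difficulty is to prove them on a fixed network, where a cascade from one seed has exponentially many cuts at which it might stop.

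The same difficulty arises for the giant component in bond percolation. There it has been overcome for pseudorandom graphs~\cite{fkm}, dense graphs~\cite{bbcr} and spread-out spatial models~\cite{bjr}. The closest result we know is that of Diskin and Krivelevich~\cite{dk} for regular graphs of growing degree. It assumes edge expansion, so that a bisection has $\Omega(n)$ edges. We require only $O(d\log n)$ edges, however large the two sides are. The results do not contain one another, since~\cite{dk} allows degrees below $\log n$.

We make four contributions. First, we prove a general theorem on the probability and extent of a cascade, for directed weighted networks with small weights in which the OR agents form a well-connected supercritical subnetwork (Theorem~\ref{thm:general}). Second, we deduce the cascade law for evenly mixed protocols (Theorem~\ref{thm:law}). Third, we show that the order of the cut condition cannot be lowered when $d\le\sqrt n$, and we obtain the giant component in percolation under the same condition. Fourth, we evaluate the tradeoff of~\cite{zsl} for large regular networks, and we bound what can be gained by placing the protocols deliberately when weights are symmetric (Theorem~\ref{thm:design}).

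Sections~\ref{sec:net} and~\ref{sec:model} set up the networks and the model. Section~\ref{sec:identity} proves an identity for the steady state, which Section~\ref{sec:cuts} uses to show that a cascade does not stop at a cut. Section~\ref{sec:spread} contains the main theorems. Sections~\ref{sec:regular} and~\ref{sec:hetero} treat regular networks and the choice of protocols, and Section~\ref{sec:end} concludes.

\section{Diffuse Multiplex Networks}\label{sec:net}

A \emph{multiplex network} $\mathcal G$ has agents $V=\{1,\dots,n\}$ and $m$ layers. Layer $k$ is a nonnegative matrix $W^k=(w^k_{i,j})$ whose rows sum to $1$, where $w^k_{i,j}>0$ means that $i$ senses $j$. In an unweighted layer, each agent divides its weight equally among the agents it senses. For $C\subseteq V$, let
\[
a_i^k(C)=\sum_{j\in C}w^k_{i,j},\qquad a_i(C)=(a_i^1(C),\dots,a_i^m(C)).
\]
For $a\in[0,1]^m$ we write $|a|=\sum_k a^k$.

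\begin{definition}[Diffuse network]
The network $\mathcal G$ is \emph{$(d,\kappa)$-diffuse} if $w^k_{i,j}\le1/d$ and $\sum_{l} w^k_{l,j}\le\kappa$ for all $i,j,k$.
\end{definition}

Asymptotic statements refer to a sequence of networks with $n\to\infty$ and with $m$ and $\kappa\ge1$ fixed. Error terms are uniform over agents and layers. We write $d\gg\log n$ for $d/\log n\to\infty$, and logarithms are natural.

\section{The Multiplex LTM and Its Backbone}\label{sec:model}

In Section~\ref{sec:resp} we recall the model of~\cite{zsl} and rewrite it with one threshold per agent. In Section~\ref{sec:backbone} we state our connectivity condition.

\subsection{Protocols and Responses}\label{sec:resp}

Let $m\ge2$. Each agent $i$ has independent thresholds $\mu_i^1,\dots,\mu_i^m$, uniform on $(0,1)$. The set $S_t$ of active agents starts from a seed set $S_0$ and never shrinks. An inactive agent $i$ with \emph{Protocol OR} joins $S_{t+1}$ if $\mu_i^k<a_i^k(S_t)$ for some $k$. With \emph{Protocol AND} it joins if this holds for every $k$.

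Agent $i$ uses OR with probability $p_i$ and AND otherwise, independently of everything else. A prescribed sequence of protocols is the case $p_i\in\{0,1\}$. Let $A=\bigcup_tS_t$ be the final active set. The \emph{influence spread} is $\sigma_{S_0}=\E|A|$, where the expectation includes the draw of protocols. The \emph{cascade centrality} of $j$ is $\mathcal C_j=\sigma_{\{j\}}$.

The probability that an input $a\in[0,1]^m$ satisfies the rule of agent $i$ is its \emph{response}
\begin{equation}\label{eq:response}
F_i(a)=p_i\Big(1-\prod_k(1-a^k)\Big)+(1-p_i)\prod_k a^k .
\end{equation}
We abbreviate $F_i(a_i(C))$ to $F_i(C)$.

\begin{lemma}\label{lem:equiv}
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $(0,1)$. The law of $(S_t)$ is unchanged if an inactive agent $i$ instead joins $S_{t+1}$ when $\xi_i<F_i(S_t)$.
\end{lemma}

\begin{proof}
In both models, following a given nested sequence of sets is an intersection of independent events, one for each unseeded agent. If $i$ first appears in $S_{t+1}$, its event has probability $F_i(S_t)-F_i(S_{t-1})$, where $S_{-1}=\varnothing$. If $i$ never appears, its event has probability $1-F_i(A)$.
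\end{proof}

This is the general threshold model of~\cite{kkt}, and we use it from now on. Call $C\supseteq S_0$ \emph{closed} if $\xi_i\ge F_i(C)$ for all $i\notin C$. By monotonicity, $A$ is the smallest closed set. Our general results need only the following properties of the responses, and they also hold for $m=1$.

\begin{definition}[Admissible responses]
Functions $F_i:[0,1]^m\to[0,1]$ are \emph{admissible}, with slopes $r_i\ge0$, if they are nondecreasing, $\kappa$-Lipschitz in the $\ell^1$ norm, and satisfy
\[
\big|F_i(a)-r_i|a|\big|\le\kappa|a|^2 .
\]
\end{definition}

The responses~\eqref{eq:response} are admissible with $r_i=p_i$.

\subsection{The Backbone}\label{sec:backbone}

Let $V_+=\{i:r_i>0\}$, the set of agents that may use OR, and let
\[
K_{i,j}=r_i\sum_kw^k_{i,j}.
\]
To first order, $K_{i,j}$ is the probability that $j$ alone activates $i$.

\begin{definition}[Backbone]
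Let $\mathcal G$ be $(d,\kappa)$-diffuse, $V_+\neq\varnothing$ and $R>1$. An \emph{$(R,\lambda)$-backbone} is a row-stochastic matrix $P$ on $V_+$, with a vector $\pi$ satisfying $\pi P=\pi$, such that:
\begin{enumerate}
\item $P_{i,j}\le1/d$ and $1/\kappa\le\pi_i\le1$ for $i,j\in V_+$;
\item $RP_{i,j}\le K_{i,j}$ for $i,j\in V_+$;
\item if $D\subseteq V_+$ and $V_+\setminus D$ both have at least $d/2$ agents, then
\[
\Phi(D):=\sum_{i\in D,\ j\in V_+\setminus D}\pi_iP_{i,j}\ \ge\ \lambda .
\]
\end{enumerate}
\end{definition}

Write $\pi(D)=\sum_{i\in D}\pi_i$. Since $\pi P=\pi$, we have $\Phi(D)=\Phi(V_+\setminus D)$. So $\Phi$ is the cut function of the undirected graph with weights $(\pi_iP_{i,j}+\pi_jP_{j,i})/2$. It follows from this and from condition 1 that
\begin{align}
|\Phi(B)-\Phi(D)|&\le\pi(B\triangle D),\label{eq:lip}\\
\Phi(D)&\ge\pi(D)/2\quad\text{if }|D|\le d/2.\label{eq:small}
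\end{align}

\begin{remark}\label{rem:examples}
Let $p>1/m$. In the following three cases, conditions 1 and 2 hold and $\Phi(D)$ is a constant multiple of $1/d$ times the number of edges from $D$ to $V_+\setminus D$.
\begin{enumerate}
\item The layers have all in-degrees and out-degrees equal to $d$, and $p_i=p$. Take $P=\frac1m\sum_kW^k$, $\pi=\one$ and $R=mp$.
\item The layers are copies of one undirected graph with degrees $d_i\in[d,\kappa d]$, and $p_i=p$. Take $P=W^1$, $\pi_i=d_i/(\kappa d)$ and $R=mp$.
\item The layers are undirected and $d$-regular, the protocols are prescribed, and each agent has $(p+o(1))d$ OR neighbors in each layer. Take the simple random walk on the multigraph induced by the OR agents, with $\pi_i$ the degree in that multigraph divided by $md$. For large $n$, any fixed $R\in(1,mp)$ works, with $\kappa=2/p$ and with $pd/2$ in place of $d$.
\end{enumerate}
\end{remark}

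\section{An Identity for the Steady State}\label{sec:identity}

Because of feedback, the final input of an agent depends on its own threshold. In this section we show that suitably normalized activation indicators nevertheless obey the tail bounds of independent variables. The identity behind this is a relative of Ball's Wald identity for epidemics~\cite{ball}.

Fix $\eta\in(0,1/5]$ and define
\[
u_j=\min\{F_j(A),\eta\},\qquad X_j=1-\frac{\one\{\xi_j\ge u_j\}}{1-u_j}.
\]
Note that $|X_j|\le1$.

\begin{lemma}\label{lem:identity}
For any network, nondecreasing responses, seed set and constants $\gamma_j\in[-\frac12,\frac12]$,
\[
\E\exp\Big(\sum_j(\gamma_jX_j-\gamma_j^2X_j^2)\Big)\le\E\prod_j(1+\gamma_jX_j)=1 .
\]
\end{lemma}

\begin{proof}
The inequality holds because $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. For the equality, write $1+\gamma_jX_j=(1+\gamma_j)-\gamma_j(1-X_j)$ and expand. It suffices to show, for every $J\subseteq V$, that
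\begin{equation}\label{eq:wald}
\E\prod_{j\in J}\frac{\one\{\xi_j\ge u_j\}}{1-u_j}=1 .
\end{equation}

For $j\in J$, take independent variables $\xi'_j$ uniform on $(\eta,1)$ and $\xi''_j$ uniform on $(0,1)$. Set $\xi_j=\xi''_j$ if $\xi''_j<\eta$, and $\xi_j=\xi'_j$ otherwise. Then $\xi_j$ is uniform on $(0,1)$. Let $A'$ be the final set when the agents in $J$ use the thresholds $\xi'_j$, and let $u'_j=\min\{F_j(A'),\eta\}$. Since $\xi'_j\ge\xi_j$, we have $A'\subseteq A$ and $u'_j\le u_j$.

For any $u\le\eta$, the conditions $\xi_j\ge u$ and $\xi''_j\ge u$ are equivalent. So if $\xi_j\ge u_j$ for all $j\in J$, then $\xi''_j\ge u'_j$ for all $j\in J$. Conversely, suppose that $\xi''_j\ge u'_j$ for all $j\in J$. Each $j\in J$ then has either $\xi_j=\xi'_j$ or $\xi_j=\xi''_j\ge F_j(A')$. Thus $A'$ is closed for the thresholds $\xi$. Hence $A=A'$, and $\xi_j\ge u_j=u'_j$ for all $j\in J$.

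The product in~\eqref{eq:wald} therefore equals $\prod_{j\in J}\one\{\xi''_j\ge u'_j\}/(1-u'_j)$. The variables $\xi''_j$ are independent of $A'$, so its mean is $1$.
\end{proof}

\section{Cascades Do Not Stop at Cuts}\label{sec:cuts}

A cascade that stops at a cut of weight $z$ requires a deviation of probability $e^{-\Omega(z)}$. We would like to sum this over all cuts, as in Karger's analysis of edge sampling~\cite{karger}. However, single agents are cuts of weight at most $1$, so there are $n^{\Omega(z)}$ cuts of weight at most $z$ when $z$ is small. In Section~\ref{sec:coarse} we show that every cut is close to a member of a much smaller family. In Section~\ref{sec:dichotomy} we sum over that family.

\subsection{Coarsening Cuts}\label{sec:coarse}

We use the following theorem of Karger and Stein~\cite{ks}. If an undirected graph with nonnegative weights has at most $n$ vertices, and all its cuts have weight at least $\lambda>0$, then for each integer $\alpha\ge1$ at most $n^{2\alpha}$ cuts have weight at most $\alpha\lambda$.

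The next lemma combines the minimax theorem with the filtering method from facility location~\cite{lv,cgts}.

\begin{lemma}\label{lem:coarse}
Given a backbone, there is a random map $\phi:V_+\to V_+$ whose nonempty fibers all have at least $d/2$ agents, such that
\[
\E\,\pi\big(D\triangle\phi^{-1}(D)\big)\le8\,\Phi(D)\quad\text{for all }D\subseteq V_+ .
\]
\end{lemma}

\begin{proof}
By the minimax theorem for finite games, it is enough to find, for each probability distribution on sets $D$, one map with large fibers for which the inequality holds on average over $D$. Let $\rho(i,j)$ be the probability that $D$ separates $i$ from $j$. This is a pseudometric, and the averaged inequality reads
\begin{equation}\label{eq:metric}
\sum_j\pi_j\,\rho(j,\phi(j))\le4\sum_j\pi_j\ell_j,
\end{equation}
where $\ell_j=\sum_iP_{j,i}\,\rho(j,i)$.

Scan the agents in order of nondecreasing $\ell_j$. Make $j$ a \emph{center} if its distance from every earlier center exceeds $4\ell_j$. Let $\phi$ send each agent to a nearest center. Then $\rho(j,\phi(j))\le4\ell_j$, which gives~\eqref{eq:metric}.

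Let $j$ be a center. By Markov's inequality, the ball $\{i:\rho(j,i)\le2\ell_j\}$ carries at least half of row $j$ of $P$, so it has at least $d/2$ agents. Every other center is farther than $4\ell_j$ from $j$. Hence $\phi$ sends the whole ball to $j$.
\end{proof}

\subsection{All or Nothing}\label{sec:dichotomy}

Decreasing $R$ if necessary, write $R=1+6\nu$ with $0<\nu\le1/10$. We fix the constants
\begin{equation}\label{eq:constants}
\theta=\frac{\nu}{\kappa m^2},\quad\eta=2\theta,\quad\delta=\frac{\nu\theta}{64},\quad C_0=\frac{148}{\delta\nu\theta},
\end{equation}
which depend only on $m$, $\kappa$ and $R$, and we set $\lambda=C_0\log n$. We say that the cascade \emph{ignites} if $|A\cap V_+|\ge3\kappa\lambda$.

\begin{proposition}\label{prop:dichotomy}
Let $\mathcal G$ be $(d,\kappa)$-diffuse with $d\gg\log n$, with admissible responses and an $(R,C_0\log n)$-backbone. For every seed set and large $n$:
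\begin{enumerate}
\item With probability $1-O(n^{-3})$, if the cascade ignites then $F_j(A)\ge\theta$ for all but at most $2\kappa\lambda$ agents $j\in V_+$.
\item For $\ell>0$, $\ \Prob(\ell\le|A\cap V_+|<3\kappa\lambda)\le e^{-\delta\nu\ell/\kappa}$.
\end{enumerate}
\end{proposition}

\begin{proof}
All indices range over $V_+$. With $X_j$ as in Section~\ref{sec:identity}, let
\[
Y_i=\sum_jP_{i,j}(X_j+\delta X_j^2),\qquad Y(B)=\sum_{i\in B}\pi_iY_i .
\]

\noindent i) \emph{Tail bounds for fixed sets.}
Fix $B\subseteq V_+$ and let $g_j=\sum_{i\in B}\pi_iP_{i,j}\in[0,1]$. Lemma~\ref{lem:identity} with $\gamma_j=-\delta g_j$, together with $g_j^2\le g_j$, gives $\E e^{-\delta Y(B)}\le1$. Hence
\begin{equation}\label{eq:tail}
\Prob(Y(B)\le-y)\le e^{-\delta y}.
\end{equation}
Next take $\gamma_j=\pm\delta dP_{i,j}/2$, for which $\sum_j\gamma_j^2\le\delta^2d/4$. This gives $\Prob(|\sum_jP_{i,j}X_j|\ge\delta)\le2e^{-\delta^2d/4}$. So with probability $1-O(n^{-3})$,
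\begin{equation}\label{eq:local}
|Y_i|\le2\delta\quad\text{for all }i .
\end{equation}

\noindent ii) \emph{The region of low activity has a deficit.}
Let
\[
b_i=\sum_{j\in A}P_{i,j},\quad v_i=\min\{b_i,\theta\},\quad D=\{i:b_i<\theta\},
\]
and define
\[
M=\sum_{i\in D}\pi_ib_i,\qquad Z=\sum_{i\in D}\sum_j\pi_iP_{i,j}v_j .
\]
We have $v_j=\theta$ outside $D$ and $v_j=b_j<\theta$ inside $D$. Using $\pi P=\pi$,
\[
Z-M=\theta\,\Phi(D)-\sum_{i\notin D,\ j\in D}\pi_iP_{i,j}v_j .
\]
The last sum is at most $\theta\Phi(D)$. Therefore
\begin{equation}\label{eq:Z}
Z\ge M,\qquad Z\ge\theta\,\Phi(D),
\end{equation}
where the second bound keeps only the terms $j\notin D$ in $Z$.

Condition 2 of the backbone gives $r_j|a_j(A)|\ge Rv_j$ and, on summing a row, $mr_j\ge R$. Scale $a_j(A)$ down to a vector $a$ with $r_j|a|=Rv_j$. Then $|a|\le mv_j$, and
\[
F_j(A)\ge F_j(a)\ge Rv_j-\kappa m^2v_j^2\ge(1+5\nu)v_j .
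\]
As $(1+5\nu)\theta\le\eta$, it follows that
\begin{equation}\label{eq:growth}
u_j\ge(1+5\nu)v_j .
\end{equation}

Let $I_j=\one\{\xi_j<u_j\}$, and note that $I_j=1$ implies $j\in A$. Checking the two values of $I_j$ shows that $X_j\le(1+\eta)I_j-u_j$ and $X_j^2\le I_j+u_j$. By~\eqref{eq:Z} and~\eqref{eq:growth}, and since $\eta\le2\nu$ and $\delta\le\nu/2$,
\begin{equation}\label{eq:deficit}
Y(D)\le(1+\eta+\delta)M-(1-\delta)(1+5\nu)Z\le-\nu Z .
\end{equation}

\noindent iii) \emph{A large deficit is unlikely.}
Let $\mathcal E$ be the event that~\eqref{eq:local} holds and $Z\ge\theta\lambda$. Draw $\phi$ from Lemma~\ref{lem:coarse}, independently of the thresholds, and put $B=\phi^{-1}(D)$. Given thresholds in $\mathcal E$, with probability at least $1/2$ we have
\[
\pi(B\triangle D)\le16\,\Phi(D)\le16Z/\theta .
\]
In that case let $\alpha=\lfloor Z/(\theta\lambda)\rfloor\ge1$. By~\eqref{eq:lip}, \eqref{eq:local} and~\eqref{eq:deficit},
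\begin{align*}
\Phi(B)&\le17Z/\theta\le34\alpha\lambda,\\
Y(B)&\le-\nu Z+32\delta Z/\theta=-\nu Z/2\le-\nu\theta\alpha\lambda/2 .
\end{align*}

Now fix $\phi$ and contract each fiber to a vertex. By condition 3 of the backbone, every cut of the contracted graph has weight at least $\lambda$. So at most $2n^{68\alpha}+2\le n^{70\alpha}$ unions $B$ of fibers have $\Phi(B)\le34\alpha\lambda$. By~\eqref{eq:tail},
\[
\tfrac12\Prob(\mathcal E)\le\sum_{\alpha\ge1}n^{70\alpha}e^{-\delta\nu\theta\alpha\lambda/2}=\sum_{\alpha\ge1}n^{-4\alpha}.
\]
Thus $Z<\theta\lambda$ with probability $1-O(n^{-3})$.

\noindent iv) \emph{Conclusion.}
If $Z<\theta\lambda$, then $\Phi(D)<\lambda$ and $M<\lambda$. So one side of the cut has fewer than $d/2$ agents, and by~\eqref{eq:small} its $\pi$-weight is less than $2\lambda$. If that side is $V_+\setminus D$, then
\[
\pi(A\cap V_+)=\sum_i\pi_ib_i\le M+\pi(V_+\setminus D)<3\lambda,
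\]
and the cascade does not ignite. If that side is $D$, then $|D|\le2\kappa\lambda$, and~\eqref{eq:growth} gives $F_j(A)\ge\theta$ for $j\notin D$. This proves statement 1.

If the cascade does not ignite, then $b_i\le3\kappa\lambda/d<\theta$ for all $i$. Hence $D=V_+$ and $Z=\pi(A\cap V_+)\ge|A\cap V_+|/\kappa$. Statement 2 follows from~\eqref{eq:deficit} and from~\eqref{eq:tail} with $B=V_+$.
\end{proof}

\section{Influence Spread on Large Networks}\label{sec:spread}

In Section~\ref{sec:general} we compute the probability of ignition and bound the final state for general responses. In Section~\ref{sec:law} we show that the bounds meet when the protocols are evenly mixed.

\subsection{Probability and Extent of a Cascade}\label{sec:general}

Consider the branching process in which an individual of type $j$ has a Poisson number of children of type $i$ with mean $K_{i,j}$, independently over $i$. Its survival probabilities $\zeta_j$ form the largest solution in $[0,1]^V$ of
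\begin{equation}\label{eq:zeta}
\zeta_j=1-\exp\Big(-\sum_iK_{i,j}\zeta_i\Big).
\end{equation}
Indeed, $t$ iterations of~\eqref{eq:zeta} from $\one$ give the probabilities that generation $t$ is nonempty.

Define the \emph{mean-field map} $T$ on $[0,1]^V$ by
\[
T(x)_i=F_i\big((W^1x)_i,\dots,(W^mx)_i\big).
\]
We say that a set $C$ \emph{lies above} $x$ if $a_i^k(C)\ge(W^kx)_i-o(1)$ for all $i,k$ and $|C|\ge\sum_ix_i-o(n)$, with deterministic error terms. \emph{Lying below} is defined by the reverse inequalities.

\begin{theorem}\label{thm:general}
Let $\mathcal G$ be $(d,\kappa)$-diffuse with $d\gg\log n$, with admissible responses and an $(R,C_0\log n)$-backbone. Here $R>1$ is fixed, and $\theta$ and $C_0$ are as in~\eqref{eq:constants}.
\begin{enumerate}
\item If $|S_0|$ is bounded, the cascade ignites with probability $1-\prod_{j\in S_0}(1-\zeta_j)+o(1)$. With probability $1-o(1)$, it either ignites or has $|A|<\log n$.
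\item Fix $t\ge1$. For any $S_0$, with probability $1-O(n^{-3})$, if the cascade ignites then $A$ lies above $T^t(\theta\one_{V_+})$.
\item Fix $\varepsilon>0$, and let $y\in[0,1]^V$ satisfy $y_i\ge\min\{1,T(y)_i+\varepsilon\}$ for all $i$. If $|S_0|=o(d)$, then $A$ lies below $y$ with probability $1-O(n^{-3})$. This statement needs no backbone.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $s=|S_0|$, and let $\Gamma$ be the total population of the branching process started from $S_0$. Fix an integer $L>s$. We first show that
\begin{equation}\label{eq:finite}
\Prob(L<\Gamma<\infty)\le\varepsilon_L:=e^{-\delta\nu(L-s)/\kappa}.
\end{equation}
All individuals other than the roots have types in $V_+$. For $j\in V_+$,
\[
\sum_{i\in V_+}K_{i,j}(1-e^{-\delta\pi_i})\ge(1-\delta)\delta R\pi_j\ge(1+\nu)\delta\pi_j .
\]
Reveal the children of one individual at a time. Let $U$ be the $\pi$-weight of the non-root individuals born so far, and $U'$ the $\pi$-weight of those among them whose children have been revealed. By the last display, $\exp(\delta((1+\nu)U'-U))$ is a nonnegative supermartingale starting at $1$. At extinction $U=U'\ge(\Gamma-s)/\kappa$, and~\eqref{eq:finite} follows.

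Now explore the cascade by processing one active agent at a time. This yields the same smallest closed set. Suppose that $C$ has been processed, $j$ is next, and at most $L$ agents are active. Each inactive agent $i$ becomes active independently, with probability
\[
\frac{F_i(C\cup\{j\})-F_i(C)}{1-F_i(C)}=K_{i,j}+O\big(|a_i(C\cup\{j\})|^2\big).
\]
Since $\mathcal G$ is diffuse, $\sum_i|a_i(C\cup\{j\})|^2\le(mL/d)(m\kappa L)$. Also, the agents $i$ that are already active have $\sum_iK_{i,j}=O(L/d)$. A Bernoulli variable of mean $q$ is within total variation distance $q^2+|q-q'|$ of a Poisson variable of mean $q'$. So the two processes can be coupled to agree, with probability $1-O(L^3/d)$, until they die out or exceed $L$ individuals.

When they agree, $\Gamma\le L$ implies $|A|\le L$, and $\Gamma>L$ implies $|A\cap V_+|\ge L-s$. By~\eqref{eq:finite} and statement 2 of Proposition~\ref{prop:dichotomy},
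\begin{align*}
\Prob(|A|<\log n)&\ge\Prob(\Gamma<\infty)-\varepsilon_L-o(1),\\
\Prob(\text{ignition})&\ge\Prob(\Gamma=\infty)-\varepsilon_L-o(1).
\end{align*}
The events on the left are disjoint, and $\Prob(\Gamma<\infty)=\prod_{j\in S_0}(1-\zeta_j)$. Letting $L\to\infty$ proves the claim.

2) For $x\in[0,1]^V$, let $H(x)=\{j:\xi_j<x_j\}$. If $x$ is deterministic, Hoeffding's inequality shows that $H(x)$ lies both above and below $x$ with probability $1-O(n^{-3})$, with error $\sqrt{2\log n/d}$.

By Proposition~\ref{prop:dichotomy}, after ignition $A$ contains all but $O(\log n)=o(d)$ agents of $H(\theta\one_{V_+})$. So $A$ lies above $\theta\one_{V_+}$. Whenever $A$ lies above a deterministic $x$, the Lipschitz property gives $F_j(A)\ge T(x)_j-e_n$ for all $j$, with a deterministic $e_n=o(1)$. Then $A\supseteq H(\max\{T(x)-e_n\one,0\})$, so $A$ lies above $T(x)$, outside an event of probability $O(n^{-3})$. Apply this $t$ times.

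3) With probability $1-O(n^{-3})$, the set $C=S_0\cup H(y)$ lies below $y$. Then $F_i(C)\le\min\{1,T(y)_i+o(1)\}\le y_i$ for all $i$. Hence $C$ is closed, and $A\subseteq C$.
\end{proof}

\subsection{Evenly Mixed Protocols}\label{sec:law}

We return to the responses~\eqref{eq:response}, with $m\ge2$.

\begin{definition}[Even mixing]
The protocols are \emph{evenly mixed at level $p$} if $\sum_jw^k_{i,j}p_j=p+o(1)$ for all $i,k$, and $\frac1n\sum_jp_j=p+o(1)$.
\end{definition}

This holds in all three cases of Remark~\ref{rem:examples}. Let
\[
f(x)=p\big(1-(1-x)^m\big)+(1-p)x^m .
\]
With $h(x)=1+x+\dots+x^{m-2}$, we have
\[
f(x)-x=x(1-x)\big[p\,h(1-x)-(1-p)h(x)\big].
\]
The bracket equals $mp-1$ at $0$ and $mp-(m-1)$ at $1$. It is constant for $m=2$ and strictly decreasing for $m\ge3$. For $p>1/m$, let $x^*$ be the least positive fixed point of $f$. Then $f(x)>x$ on $(0,x^*)$ and $f(x)<x$ on $(x^*,1)$. Moreover, $x^*=1$ exactly when $p\ge1-1/m$. For $p<1/m$ we have $f(x)<x$ on $(0,1)$.

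\begin{theorem}\label{thm:law}
Let $\mathcal G$ be $(d,\kappa)$-diffuse with $m\ge2$ and $d\gg\log n$, and let the protocols be evenly mixed at a fixed level $p$.
\begin{enumerate}
\item If $p<1/m$ and $|S_0|=o(d)$, then $\sigma_{S_0}=o(n)$.
\item Suppose that $p>1/m$, that there is an $(R,C_0\log n)$-backbone for a fixed $R>1$, and that $|S_0|$ is bounded. Then
\[
\sigma_{S_0}=x^*n\Big(1-\prod_{j\in S_0}(1-\zeta_j)\Big)+o(n).
\]
With probability $1-o(1)$, either $|A|<\log n$, or $|A|=x^*n+o(n)$ and $a_i^k(A)=x^*+o(1)$ for every agent $i$ and layer $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound, fix $z\in(0,1)$ with $f(z)<z$ and let $\varepsilon=(z-f(z))/2$. Put $y_i=\min\{1,F_i(z,\dots,z)+\varepsilon\}$. By even mixing, all entries of $W^ky$, and the average entry of $y$, are at most $f(z)+\varepsilon+o(1)\le z$. Hence $T(y)_i\le F_i(z,\dots,z)$, and statement 3 of Theorem~\ref{thm:general} applies. It bounds $|A|/n$ and all $a_i^k(A)$ by $z+o(1)$. If $p<1/m$, we can take $z$ arbitrarily small, which proves statement 1. If $p>1/m$ and $x^*<1$, we can take $z$ arbitrarily close to $x^*$. If $x^*=1$, the upper bound is trivial.

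For the lower bound, let $z_0=\theta p/2$. Since $\one_{V_+}(j)\ge p_j$, all entries of $W^k(\theta\one_{V_+})$ are at least $z_0$ for large $n$. Suppose that all entries of all $W^kx$ are at least $z-o(1)$. By even mixing, all entries of $W^kT(x)$, and the average entry of $T(x)$, are then at least $f(z)-o(1)$. So after ignition, statement 2 of Theorem~\ref{thm:general} bounds $|A|/n$ and all $a_i^k(A)$ from below by $f^t(z_0)-o(1)$, for every fixed $t$. These iterates converge to $x^*$. Statement 1 of Theorem~\ref{thm:general} completes the proof.
\end{proof}

Under these hypotheses, the structure of the network and the position of the seeds affect only the chance of a global cascade. Its size is set by $m$ and $p$. This gives a simple way to compute all cascade centralities at once.

\begin{algorithm}[Cascade centralities]
Given a network and protocols as in statement 2 of Theorem~\ref{thm:law}, and an integer $t\ge2$:
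\begin{enumerate}
\item Find the least positive fixed point $x^*$ of $f$.
\item Iterate~\eqref{eq:zeta} $t$ times from $\one$ to obtain $\zeta^{(t)}$.
\item Return $x^*n\,\zeta^{(t)}_j$ for each agent $j$.
\end{enumerate}
\end{algorithm}

The algorithm makes $t$ passes over the edges. By~\eqref{eq:finite}, its output differs from $\mathcal C_j$ by at most $(e^{-\delta\nu(t-1)/\kappa}+o(1))n$.

\section{Expressions for Regular Networks}\label{sec:regular}

In this section the layers are unweighted, undirected and $d$-regular. Let $e(\mathcal G)$ be the least number of edges, summed over layers, that cross a cut with at least $d/2$ agents on each side. We state the law in terms of $e(\mathcal G)$, show that the condition on $e(\mathcal G)$ has the right order, and apply the method to percolation.

\subsection{Cascade Centrality}

\begin{corollary}\label{cor:regular}
For $m\ge2$ and $p>1/m$ there is a constant $C$ such that, if $d\gg\log n$, $e(\mathcal G)\ge Cd\log n$ and $p_i=p$ for all $i$, then every agent has
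\[
\mathcal C_j=\zeta x^*n+o(n),
\]
where $\zeta$ is the positive solution of $\zeta=1-e^{-mp\zeta}$.
\end{corollary}

\begin{proof}
Use the first backbone of Remark~\ref{rem:examples}, with $\kappa=1$ and $C=mC_0$. Every column of $K$ sums to $mp$, so $\zeta_j=\zeta$. Now apply Theorem~\ref{thm:law}.
\end{proof}

For two layers, $x^*=1$ as soon as $p>1/2$. The size of a global cascade thus jumps to nearly the whole group, while its probability grows continuously from zero. For three layers, $x^*=\min\{1,3p-1\}$.

One well-connected layer is enough for Corollary~\ref{cor:regular}, and the others may be arbitrary $d$-regular graphs. That layer need not expand. It can be a ring in which each agent senses the $d$ agents nearest to it.

\subsection{Optimality of the Cut Condition}

\begin{proposition}\label{prop:sharp}
Let $m\ge2$, $\log n\ll d\le\sqrt n$ and $(d+1)\mid n$. For large $n$ there is a network with $d$-regular layers and $e(\mathcal G)\ge\frac1{17}d\log n$ in which $\mathcal C_j=O(n^{3/4})$ for all agents and all protocols.
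\end{proposition}

\begin{proof}
Let $\ell=\lfloor\log n/(16m)\rfloor$. Arrange cliques of size $d+1$ in a cycle. Delete a $2\ell$-regular subgraph from each, and join consecutive blocks by an $\ell$-regular bipartite graph. Use this graph in every layer.

Consider a cut with at least $d/2$ agents on each side. In each block designate a majority side, breaking ties arbitrarily. An agent in the minority has at least $d/3$ crossing edges inside its block. If there are at least $3\ell$ minority agents in total, the cut has at least $\ell d$ edges per layer. Otherwise, each side is the majority in some block. Then two pairs of consecutive blocks have different majorities, and each pair contributes at least $\ell(d+1)-3\ell^2\ge\ell d/2$ edges per layer. So $e(\mathcal G)\ge m\ell d\ge\frac1{17}d\log n$.

Call a block \emph{immune} if all its agents have $\xi_i\ge2m\ell/d$. Since $F_i(a)\le|a|$, no agent in an unseeded immune block can be the first in that block to become active. Blocks are immune independently, each with probability at least $e^{-4m\ell}\ge n^{-1/4}$. The cascade stays between the immune blocks nearest to that of the seed, so $\mathcal C_j\le(d+1)(1+2n^{1/4})$.
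\end{proof}

\subsection{Bond Percolation}

\begin{corollary}\label{cor:perc}
For $R>1$ there is a constant $C$ with the following property. Let $G$ be a $d$-regular graph with $d\gg\log n$ and $e(G)\ge Cd\log n$. Keep each edge independently with probability $R/d$. With probability $1-o(1)$, one component has $\zeta n+o(n)$ vertices, where $\zeta>0$ solves $\zeta=1-e^{-R\zeta}$, and all others have $O(\log n)$ vertices.
\end{corollary}

\begin{proof}
Apply the argument of Lemma~\ref{lem:equiv} to breadth-first search. The union of the components meeting $S_0$ has the law of $A$ for $m=1$ and $F_i(a)=1-(1-R/d)^{da}$. For large $n$, this response is admissible with $\kappa=2R^2$, and its slope is at least $R$ and tends to $R$. So $P=W^1$ and $\pi=\one$ give a backbone when $C=C_0$.

Fix $0<\varepsilon<\zeta/2$. Apply statements 2 and 3 of Theorem~\ref{thm:general}, with constant vectors, to each single seed. With probability $1-O(n^{-2})$, every component either has fewer than $3\kappa\lambda$ vertices or is \emph{large}, with size within $\varepsilon n$ of $\zeta n$. A set of $\lceil3\kappa\lambda\rceil$ seeds ignites by definition, so by statement 2 a large component exists with probability $1-o(1)$. By statement 1, the expected number of vertices in large components is at most $\zeta n+o(n)$. A second large component therefore has probability at most $\varepsilon/(\zeta-\varepsilon)+o(1)$, and $\varepsilon$ is arbitrary.
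\end{proof}

\section{Choosing the Protocols}\label{sec:hetero}

In Section~\ref{sec:tradeoff} we choose only the fraction of OR agents. In Section~\ref{sec:design} we also choose their positions and the network.

\subsection{Sensitivity and Robustness}\label{sec:tradeoff}

In~\cite{zsl}, an external signal reaches one uniformly chosen agent. A real signal appears in every layer and activates that agent. A spurious signal appears in one layer and activates the agent only if it uses OR. The utility is the expected cascade from a real signal minus $c\ge0$ times the expected cascade from a spurious one.

Let $p_i=p$ for all $i$. The protocol of a seed has no effect on its cascade. So the utility, not counting the signal itself as an agent, is
\[
Q(p,c)=(1-cp)\,\frac1n\sum_j\mathcal C_j .
\]

\begin{corollary}\label{cor:tradeoff}
Let the $m\ge2$ layers be undirected and $d$-regular, with $d\gg\log n$ and $e(\mathcal G)\gg d\log n$. Then
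\[
\frac{Q(p,c)}n\to
\begin{cases}
0,&p<1/m,\\
(1-cp)\,\zeta x^*,&p>1/m.
\end{cases}
\]
Let $\zeta_{\mathrm{OR}}$ be the value of $\zeta$ at $p=1$, and let $c_0=m(1-\zeta_{\mathrm{OR}})$. If $c_0<c<m$, some $p\in(1/m,1)$ has a larger limit than both homogeneous groups. If $c\ge m$, none of these limits is positive.
\end{corollary}

\begin{proof}
The limits follow from Theorem~\ref{thm:law} and Corollary~\ref{cor:regular}, and they give the last claim. For $1\le c<m$, both homogeneous limits are at most $0$, while $p$ slightly above $1/m$ has a positive limit. Next, $c_0<1$, since it is the slope of $1-e^{-m\zeta}$ at its positive fixed point. Near $p=1$ we have $x^*=1$, and the derivative of $(1-cp)\zeta$ at $p=1$ is $\zeta_{\mathrm{OR}}(c_0-c)/(1-c_0)$. So for $c_0<c<1$, a value of $p$ slightly below $1$ improves on the positive limit at $p=1$.
\end{proof}

For two layers, $c_0\approx0.41$.

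\subsection{Designed Networks}\label{sec:design}

With even mixing, the fraction of OR agents needed for a nearly complete cascade is $1-1/m$. Every OR agent can be fooled by a spurious signal, so it is natural to ask how far design can lower this fraction. We consider symmetric weights, which include all regular undirected layers. The lower bound below adapts the edge-counting argument of Morris~\cite{morris} to random thresholds and several layers. It needs no assumption on degrees or connectivity.

\begin{theorem}\label{thm:design}
Let $m\ge2$ and let every $W^k$ be symmetric. Let the protocols be prescribed, with a fraction $\bar p$ of OR agents.
\begin{enumerate}
\item If $|S_0|+n-\sigma_{S_0}\le\varepsilon n$, then $\bar p\ge\frac m{2m+1}-3\varepsilon$. If also all layers are equal, then $\bar p\ge\frac12-3\varepsilon$.
\item There is a sequence of such networks and protocols with $\bar p=\frac{2m^2-1}{4m^2-1}$, and seed sets with $|S_0|=o(n)$ and $\sigma_{S_0}=n-o(n)$.
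\end{enumerate}
\end{theorem}

\begin{proof}
1) If an unseeded agent $i$ first appears in $S_{t+1}$, call $|a_i(S_t)|$ its \emph{cost}. Of any two agents, at most one is activated strictly before the other. By symmetry of the weights, the costs sum to at most $mn/2$.

Fix an unseeded agent $i$, and run the process with $i$ held inactive. Join the point $0$, the successive inputs of $i$, and the point $(1,\dots,1)$ by line segments. This gives a monotone path $a(s)$, which we parametrize by $|a(s)|=s\in[0,m]$. The path is independent of $\xi_i$. Let $s_i=\inf\{s:F_i(a(s))>\xi_i\}$. The true process agrees with the modified one until $i$ becomes active, so if $i$ becomes active its cost is at least $s_i$. Given the path,
\[
\E s_i=\int_0^m\big(1-F_i(a(s))\big)\,ds .
\]
For AND, $F_i(a(s))\le(s/m)^m$, so $\E s_i\ge m^2/(m+1)$. For OR, $F_i(a(s))\le\min\{s,1\}$, so $\E s_i\ge1/2$. Charge $m$ to each seed and each agent that stays inactive. Summing over agents gives
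\begin{equation}\label{eq:budget}
(1-\bar p)\frac{m^2}{m+1}+\frac{\bar p}2\le\frac m2+m\varepsilon .
\end{equation}
Hence
\[
\bar p\ge\frac m{2m+1}-\frac{2m(m+1)}{(2m+1)(m-1)}\,\varepsilon\ge\frac m{2m+1}-3\varepsilon .
\]
If all layers are equal, the path is the diagonal, and $\E s_i=m/(m+1)$ for OR. Using this value in~\eqref{eq:budget} gives $\bar p\ge\frac12-\frac{m+1}{m-1}\varepsilon$.

2) Let $N$ be a multiple of $2m^2$, and set
\[
\beta=\frac{2m-1}{2m^2},\qquad\gamma=\frac{m-1}{2m^2}.
\]
Take a class $\mathcal A$ of $N$ AND agents, a class $\mathcal O_0$ of $\gamma N$ OR agents, and classes $\mathcal O_1,\dots,\mathcal O_m$ of $\beta N$ OR agents each. Since $\gamma+m\beta=1-1/(2m^2)$, the fraction of OR agents is as claimed.

In layer $k$, make $\mathcal O_k$ a clique with weights $1/(\beta N-1)$, and make $\mathcal A$ a clique with weights $1/(m(N-1))$. Join every agent of $\mathcal A$ to every OR agent outside $\mathcal O_k$ with weight $1/N$. The weights are symmetric, and the rows sum to $1$ because $1/m+\gamma+(m-1)\beta=1$.

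Fix $\varepsilon>0$ and seed a fraction $\varepsilon+o(1)$ of each of $\mathcal O_1,\dots,\mathcal O_m$. By the Glivenko--Cantelli theorem, with probability $1-o(1)$ the empirical distribution function of the unseeded thresholds in each class is uniformly within $o(1)$ of the uniform one. We work on this event.

For $k\ge1$, the final active fraction $y$ of $\mathcal O_k$ satisfies $y\ge\varepsilon+(1-\varepsilon)y-o(1)$, so $y=1-o(1)$. Let $u$ be the final inactive fraction of $\mathcal A$. The inactive fraction of $\mathcal O_0$ is at most $u^m+o(1)\le u^2+o(1)$. Therefore
\[
1-u\ge\big(1-u/m-\gamma u^2\big)^m-o(1).
\]
The binomial series gives $(1-u)^{1/m}<1-u/m-\gamma u^2$ for $0<u\le1$. By compactness, $u=o(1)$. Letting $\varepsilon\to0$ slowly completes the proof.
\end{proof}

\begin{remark}
For two layers, the least possible fraction of OR agents lies between $2/5$ and $7/15$. As $m$ grows it tends to $1/2$, while the fraction needed under even mixing tends to $1$. Going below $1/2$ requires layers that differ. So the arrangement of the layers, which plays no role in Corollary~\ref{cor:regular}, does matter once the protocols are matched to it.
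\end{remark}

\section{Conclusion}\label{sec:end}

We have determined the probability and size of a global cascade in the heterogeneous multiplex LTM for diffuse networks of degree $d\gg\log n$ with evenly mixed protocols and a logarithmic cut condition. We have also shown that, with symmetric weights, a nearly complete cascade from few seeds needs a fraction of OR agents of at least about $2/5$, however they are placed. The cascade law is asymptotic, and we have not optimized its constants. It does not cover the critical value $p=1/m$ or degrees of order $\log n$ and below. The exact fraction in Theorem~\ref{thm:design} also remains open.

\end{document}
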